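# The number of local minima in one-dimensional center-based $l_1$-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the $l_1$-clustering method of Sabo, Scitovski and Vazler, we ask what log-sum-exp smoothing does to the number of local minima. We fix the number $k$ of centers and count, in the worst case over sets of $m$ real numbers, the local minimizers whose centers are data points. Without smoothing this number is of exact order $m^{\lfloor 2k/3\rfloor}$. With smoothing and two centers it is of exact order $m^{3/2}$, and this order is attained on data for which the unsmoothed problem has at most two locally optimal partitions. For the smoothed functional with $k\ge3$ we prove a lower bound of order $m^{\lfloor 3k/2\rfloor/2}$ and an upper bound of order $m^{k-\max\{1/2,\,k/400\}}$, which do not match. In particular, smoothing raises the worst-case order of growth for $k=2$ and for every $k\ge4$.

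**Key words:** clustering, local minima, smoothing, weighted median, Laplace mixture

**MSC2010:** 62H30, 90C26, 90C27

## 1 Introduction

Center-based clustering leads to nonconvex optimization problems, which are usually solved by local methods. A common device is to replace the distance to the nearest center by a soft minimum of the distances [6, 11]. In deterministic annealing the purpose of this replacement is to avoid poor local minima [9].

For a set $\mathcal A=\{a_1<\dots<a_m\}\subset\mathbb R$, centers $\theta=(c_1,\dots,c_k)\in\mathbb R^k$ and $\epsilon>0$, Sabo, Scitovski and Vazler [10] consider the functionals

$$\Phi(\theta)=\sum_{a\in\mathcal A}\min_{s}|c_s-a|,\qquad \Phi_\epsilon(\theta)=-\epsilon\sum_{a\in\mathcal A}\ln\sum_{s=1}^k e^{-|c_s-a|/\epsilon},$$

which satisfy

$$0\le\Phi-\Phi_\epsilon\le\epsilon m\ln k. \tag{1}$$

Their iterative process replaces each center by a weighted median of the data and stops at a stationary point of $\Phi_\epsilon$ in $\mathcal A^k$. Up to an additive constant, $\Phi_\epsilon/\epsilon$ is the negative log-likelihood of an equally weighted mixture of Laplace distributions with known scale $\epsilon$, and the process is the corresponding EM algorithm.

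In Example 1 of [10] the process reaches four stationary points for $m=30$ and $k=2$. This suggests a question: *how many such points can there be, and does $\Phi_\epsilon$ have fewer local minima than $\Phi$?*

The closest earlier result we know is due to Améndola, Drton and Sturmfels [2]. They show that the likelihood of a mixture of two univariate Gaussians can have arbitrarily many critical points as the sample grows. Poor local optima of population objectives are studied in [5, 8], and the proliferation of fixed points of $k$-means in high dimension in [7]. The global minimum of $\Phi$ can be computed by dynamic programming [4]. We know of no earlier determination of the growth of the number of local minima of $\Phi$ or $\Phi_\epsilon$.

We show that smoothing can create local minima, and that with two centers it raises their maximal number from order $m$ to order $m^{3/2}$. Section 2 describes stationary points and settles the count for $\Phi$. Section 3 gives upper bounds for $\Phi_\epsilon$. Section 4 constructs data sets on which $\Phi_\epsilon$ has many local minimizers.

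## 2 Local minimizers in one-dimensional $l_1$-clustering

Both functionals are symmetric in the centers, so we count points of

$$\mathcal C=\{\theta\in\mathcal A^k: c_1\le\dots\le c_k\}.$$

Let $N_0(m,k)$ be the largest number of local minimizers of $\Phi$ that lie in $\mathcal C$, over all $m$-element sets $\mathcal A$. Let $N_+(m,k)$ be the same quantity for $\Phi_\epsilon$. Rescaling the data shows that $N_+$ does not depend on $\epsilon>0$, and **we take $\epsilon=1$ unless stated otherwise**. Throughout, $k$ is fixed and $m$ is large. The positive constants $C,\gamma$ and the constants in $O,\Omega,\Theta$ depend only on $k$.

### 2.1 Stationary points of the functional $\Phi_\epsilon$

With $\operatorname{sign}0=0$, put

$$f(a)=\sum_{s=1}^k e^{-|c_s-a|},\qquad w_s(a)=\frac{e^{-|c_s-a|}}{f(a)},\qquad G_s=\sum_{a\in\mathcal A}\operatorname{sign}(c_s-a)\,w_s(a).$$

We call $\theta\in\mathcal A^k$ *stationary* if

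$$|G_s|\le w_s(c_s),\qquad s=1,\dots,k. \tag{2}$$

This says that each $c_s$ is a median of $\mathcal A$ with weights $w_s$. Hence every terminal point of the process of [10] is stationary. Note that (2) implies $|G_s|\le1$.

The first assertion below is a familiar feature of Laplace likelihoods (compare [12]).

**Lemma 1.** *Let $k\ge2$. Every local minimizer of $\Phi_\epsilon$ lies in $\mathcal A^k$ and is stationary. If $\theta\in\mathcal A^k$ satisfies all the inequalities* (2) *strictly, then it is a strict local minimizer and a fixed point of the process.*

*Proof.* If $c_s\notin\mathcal A$, the second derivative of $\Phi_\epsilon$ in $c_s$ is $-\sum_a w_s(a)(1-w_s(a))<0$, so $\theta$ is not a local minimizer. At $\theta\in\mathcal A^k$ the chain rule gives

$$\Phi_\epsilon(\theta+v)-\Phi_\epsilon(\theta)=\sum_s\bigl(G_sv_s+w_s(c_s)|v_s|\bigr)+o(\|v\|),$$

which proves the remaining assertions about minimizers. Strict inequality in (2) also makes the weighted median unique. □

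**Lemma 2.** *Let $k=2$, $c_1=a_i=b-h$ and $c_2=a_j=b+h$, where $h>0$. Then*

$$\begin{aligned}G_2-G_1&=(1+\tanh h)\Bigl(j-i-\frac m2\bigl(1-e^{-2h}\bigr)\Bigr),\\ G_1+G_2&=i+j-m-1+\sum_{i<l<j}\tanh(a_l-b).\end{aligned}$$

*Proof.* Write $T=\tanh h$. The difference $w_2(a)-w_1(a)$ equals $-T$ for $a\le c_1$, $\tanh(a-b)$ for $c_1\le a\le c_2$, and $T$ for $a\ge c_2$. Since $w_1+w_2=1$, summation gives the second formula and $G_2-G_1=(1+T)(j-i)-Tm$. Finally, $T/(1+T)=(1-e^{-2h})/2$. □

### 2.2 Local minimizers of the functional $\Phi$

**Example 1.** Let $q=\lfloor m/5\rfloor$. Let $\mathcal A$ consist of the points $\pm1/(2l-1)$, $l=1,\dots,q$, and a set $Z$ of $m-2q$ points sufficiently close to $0$. For integers $1\le r,s\le q/2$ take

$$c_1=-\frac1{2r-1},\qquad c_2\in\operatorname{conv}Z,\qquad c_3=\frac1{2s-1}.$$

The midpoint of $c_2$ and $c_3$ lies strictly between the consecutive data points $1/(4s-1)$ and $1/(4s-3)$. So the third cluster consists of the $2s-1$ largest points, and $c_3$ is its unique median. The same holds for $c_1$ and the first cluster.

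More than half of the second cluster lies in $Z$, so we may choose $c_2\in Z$ to be its median. The partition does not change near $\theta$, and therefore $\theta$ is a local minimizer. Thus $N_0(m,3)=\Omega(m^2)$. Omitting the negative points $-1/(2l-1)$ and the center $c_1$, and enlarging $Z$ accordingly, gives $N_0(m,2)=\Omega(m)$.

The upper bound in the next theorem uses a propagation argument in the spirit of zero forcing [1].

**Theorem 1.** *For every fixed $k\ge1$ we have $N_0(m,k)=\Theta(m^{\lfloor2k/3\rfloor})$.*

*Proof.* For the lower bound, divide the centers into $\lfloor k/3\rfloor$ triples and at most one smaller group. Give the groups almost equally many data points, arranged as in Example 1 (arbitrarily for a single center), and translate the groups far apart. Near the product of their local minimizers, $\Phi$ is the sum of their functionals, so the counts multiply.

For the upper bound we may assume $c_1<\dots<c_k$. Indeed, the distinct centers of a local minimizer form a local minimizer with at most $k$ centers, and there are at most $2^k$ patterns of multiplicities. Write $c_s=a_{i_s}$ and put

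$$u_0=0,\qquad u_k=m,\qquad u_s=\#\{a\in\mathcal A:a\le(c_s+c_{s+1})/2\}\quad(0<s<k).$$

The convex cost of the partition defined by these numbers majorizes $\Phi$ and agrees with it at $\theta$. So every center is a median of its cluster:

$$|2i_s-u_{s-1}-u_s-1|\le1. \tag{3}$$

Suppose that $u_s$ is known. Choose $i_{s+2}$ and $i_{s+3}$, in at most $m^2$ ways. They determine $u_{s+2}$. By (3) there are then at most three values of $u_{s+1}$, three of $u_{s+3}$ and two of $i_{s+1}$. Starting from $u_0$, each triple of centers therefore contributes a factor of at most $18m^2$. One remaining center contributes a factor of at most $2$. Two remaining centers contribute at most $4m$, by choosing $u_{k-1}$. □

## 3 Upper bounds for the number of stationary points of the functional $\Phi_\epsilon$

For $\Phi_\epsilon$ the ranks of the centers no longer satisfy (3). We use instead a sublevel set estimate of van der Corput type (cf. [3]).

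### 3.1 Moving the first center

**Proposition 1.** *Let $k\ge2$ and $\tau\ge1$. Fix a set $\mathcal A$ of at most $m$ points and centers $c_2\le\dots\le c_k$. The number of $c_1\in\mathcal A$ with $c_1<c_2$, $|G_1|\le\tau$ and $|G_2|\le\tau$ is $O(\sqrt{m\tau})$.*

*Proof.* We may assume $\tau\le m$ and $c_2=0$. Put $x=e^{c_1}\in(0,1)$ and $\alpha=\sum_{s\ge2}e^{-c_s}\in[1,k-1]$. Call $x$ *admissible* if $c_1$ is one of the points being counted, and call $n(x)=\#\{a\in\mathcal A:e^a\le x\}$ its *rank*.

For $a<0$ and $t=e^a$ we have $w_1(a)=1-\alpha w_2(a)$, where

$$w_2(a)=\frac{t^2}{x+\alpha t^2}\quad(x\le t),\qquad w_2(a)=\frac{x}{1+\alpha x}\quad(x\ge t).$$

For $a>0$ we have $w_1(a)=xw_2(a)$ and $w_2(a)=1/(x+B_a)$, where $B_a=\sum_{s\ge2}e^{a-|a-c_s|}\ge\alpha$.

Let $L(x)$ and $R(x)$ be the sums of $w_2(a)$ over $a<0$ and over $a>0$, and let $m_-$ be the number of negative data. Then

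$$G_2=L-R,\qquad G_1=\frac{2n(x)}{1+\alpha x}-(m_--\alpha L+xR)+O(1).$$

Every admissible $x$ therefore satisfies

$$\frac{2n(x)}{1+\alpha x}=m_--(\alpha-x)R(x)+O(\tau).$$

The function $m_--(\alpha-x)R(x)$ is nondecreasing, and both it and its derivative are $O(m)$. Hence, for admissible $x<y$ and $\Delta=n(y)-n(x)$,

$$\Delta=O\bigl(m(y-x)+\tau\bigr),\qquad \frac{\alpha\,n(y)(y-x)}{1+\alpha y}\le\Delta+O(\tau). \tag{4}$$

Now consider the continuous function $E(x)=(x+\alpha)(L(x)-R(x))$ on $(0,1)$, and let $E'$ be its right derivative. At admissible points $|E|\le k\tau$.

A data point $a>0$ contributes to $E$ the convex function $-1+(B_a-\alpha)/(x+B_a)$. The contribution of a data point $a<0$ has three properties:

- for $x<t$ it equals $t^2+\alpha t^2(1-t^2)/(x+\alpha t^2)$, which is convex;
- at $x=t$ its derivative jumps up by $2(t+\alpha)/(1+\alpha t)^2$;
- for $x>t$ its second derivative is $-2(\alpha^2-1)/(1+\alpha x)^3$.

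For $k=2$ we have $\alpha=1$, and $E$ is convex. In general, the jumps outweigh the concave part, as we now show.

It suffices to count admissible points in an interval of length $1/(8k^3)$. For two such points $x<y$, the jumps of $E'$ in $(x,y]$ total at least $J=2\alpha\Delta/(1+\alpha y)^2$. By (4), the negative variation of $E'$ there is at most

$$\frac{2(\alpha^2-1)}{(1+\alpha x)^3}\,n(y)(y-x)\le\Bigl(1-\frac1{\alpha^2}\Bigr)\Bigl(\frac{1+\alpha y}{1+\alpha x}\Bigr)^3J+O(\tau)\le\Bigl(1-\frac1{2k^2}\Bigr)J+O(\tau).$$

Consequently there are constants $\gamma,C$ such that

$$E'(y)-E'(x)\ge\gamma\Delta-C\tau, \tag{5}$$

$$E'(x)-C(\Delta+\tau)\le E'(z)\le E'(y)+C(\Delta+\tau),\qquad z\in[x,y]. \tag{6}$$

Put $K_0=4C\sqrt{m\tau}\ge4C\tau$. By (5), there are $O(K_0)$ admissible points with $|E'|\le K_0$.

Divide the admissible points with $E'>K_0$ into the classes $K<E'\le2K$ for $K=K_0,2K_0,4K_0,\dots$. Stop at the first $K\ge4Cm$, and let the last class be $E'>K$. For every class $K=O(m)$, and the ranks lie in an interval of length $O(K)$. This follows from (5), and is trivial for the last class.

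Split that interval into $O(1)$ parts of length at most $K/(4C)$. If $x<y$ belong to the class and have ranks in the same part, (6) gives $E'\ge K/2$ on $[x,y]$. Hence $y-x=O(\tau/K)$, and (4) gives $\Delta=O(m\tau/K)$. So the class has $O(m\tau/K)$ elements, and all the classes together have $O(\sqrt{m\tau})$. The points with $E'<-K_0$ are counted in the same way, using the second inequality in (6). □

### 3.2 A large number of clusters

For large $k$ we can save a power of $m$ in every block of fourteen centers. Put $\omega=m^{-1/11}$. Call the gap between $c_s$ and $c_{s+1}$, or *gap $s$*, *sparse* if its interior contains fewer than $\omega m$ data points. Call it *narrow* if $e^{c_s-c_{s+1}}\ge\omega$, and *wide* otherwise.

**Lemma 3.** *Consider stationary points in $\mathcal C$ for which gaps $j-1$ and $j$ are narrow and not sparse. Suppose that $c_1,\dots,c_{j-1}$ and $c_{j+1}$ are prescribed, and that $S=\sum_{s\ge j}e^{c_{j-1}-c_s}$ lies in a prescribed interval of length $\sigma\ge1/m$. Then $c_j$ takes $O(m\sigma\omega^{-4})$ values.*

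*Proof.* Translate so that $c_{j-1}=0$, and put $y=c_{j+1}$. For $c=c_s$ with $s\in\{j,j+1\}$, the expression

$$\Psi(c,f)=\sum_{0<a<c}\frac{e^{-a}+e^{a-2c}}{f(a)}-(1-e^{-2c})\sum_{a<0}\frac{e^a}{f(a)}$$

equals $e^{-c}G_s-G_{j-1}$, apart from bounded terms at $a=0$ and $a=c$. Hence it is $O(1)$.

Take two of the stationary points, with $j$-th centers $x<\tilde x$, and mark the quantities of the second by a tilde. With $z_+=\max\{z,0\}$, for $a\le y$ we have

$$\tilde f(a)-f(a)=(\tilde S-S)e^a+\bigl[2\sinh((a-x)_+)-2\sinh((a-\tilde x)_+)\bigr]. \tag{7}$$

Both $f$ and $\tilde f$ lie between $\sqrt\omega$ and $k$ on $[0,y]$, and both are at least $e^a$ for $a<0$.

In $\Psi(y,f)-\Psi(y,\tilde f)=O(1)$, the first term of (7) therefore contributes $O(m\sigma/\omega)$. The bracket vanishes for $a\le x$ and is nonnegative. At the $\omega m$ or more data points in $(\tilde x,y)$ it is at least $(\tilde x-x)e^{a-\tilde x}$, so it contributes at least $\omega^2m(\tilde x-x)/k^2$. Thus $\tilde x-x=O(\sigma\omega^{-3})$.

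In $\Psi(\tilde x,\tilde f)-\Psi(x,f)=O(1)$, every data point in $[x,\tilde x)$ contributes at least $\omega/k$. The points $a<x$ together contribute $O(m\sigma/\omega+m(\tilde x-x))$, by (7) and $f(a)\ge e^{a-x}$. So $[x,\tilde x)$ contains $O(m\sigma\omega^{-4})$ data points. □

**Theorem 2.** *For every fixed $k\ge2$ and every $m$-element set $\mathcal A$, the functional $\Phi_\epsilon$ has $O(m^{k-\max\{1/2,\,k/400\}})$ stationary points in $\mathcal C$.*

*Proof.* Proposition 1 with $\tau=1$ gives the bound $O(m^{k-1/2})$, since at most $m^{k-1}$ points have $c_1=c_2$. This proves the theorem for $k\le200$.

We claim that a block of fourteen consecutive centers of a stationary point takes $O(m^{14}\sqrt\omega)$ values once all earlier centers are prescribed. The claim gives the bound $O(m^{k-\lfloor k/14\rfloor/22})$, which suffices for $k>200$. At the cost of a constant factor we may prescribe the types of the thirteen gaps inside the block.

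(*i*) If one of these gaps is sparse, there are $O(m^{14}\omega)$ blocks. Assume from now on that none is sparse.

(*ii*) Suppose that four consecutive gaps $j-1,\dots,j+2$ are narrow. Choose the twelve centers other than $c_j$ and $c_{j+2}$, and an interval of length $1/m$ containing $S\in(0,k]$. This can be done in $O(m^{13})$ ways. By Lemma 3, $c_j$ takes $O(\omega^{-4})$ values.

Once $c_j$ is chosen, the sum

$$\sum_{s\ge j+2}e^{c_{j+1}-c_s}=e^{c_{j+1}-c_{j-1}}S-e^{c_{j+1}-c_j}-1$$

lies in a known interval of length $\omega^{-2}/m$. By Lemma 3 again, $c_{j+2}$ takes $O(\omega^{-6})$ values. The total is $O(m^{13}\omega^{-10})=O(m^{14}\omega)$.

(*iii*) Otherwise there is a wide gap among each of the positions 1–4, 6–9 and 10–13 in the block. Denote these gaps by $j-1$, $p$ and $q$, so that $j+1\le p<q$. Prescribe all centers of the block except $c_j=a_i$.

We use the following observation. If gap $s$ is wide and $a\le c_s$, the centers to the right of the gap have total weight $O(\omega)$ at $a$. Deleting them changes the other weights at $a$ by $O(\omega)$. The symmetric statement holds for $a\ge c_{s+1}$.

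By stationarity and this observation,

$$\sum_{s<j}\sum_{a}w_s(a)=2\sum_{s<j}\sum_{a<c_s}w_s(a)+O(1)=u+O(\omega m),$$

where the integer $u\in[0,m]$ depends only on $c_1,\dots,c_{j-1}$. It follows that

$$\sum_{a<c_j}\sum_{s\ge j}w_s(a)=i-u+O(\omega m). \tag{8}$$

In particular, $i>u$ except for $O(\omega m)$ values of $i$.

Assume $i>u$, and delete the $u$ smallest data points and the centers $c_1,\dots,c_{j-1}$. For $a<c_j$ the ratios $w_j(a):\dots:w_k(a)$ do not depend on $a$ and are not changed by the deletion. Using (8) for these points and the observation for $a\ge c_j$, we see that $G_j$ and $G_{j+1}$ change by $O(\omega m)$.

Next delete $c_{q+1},\dots,c_k$. For $a\le c_q$ the weights change by $O(\omega)$. For $a>c_q$ the weights $w_j,w_{j+1}$ are at most $\omega$ both before and after the deletion, because $c_{p+1}$ is retained.

In the reduced problem $c_j$ is the first center, and the data and all other centers are prescribed. Proposition 1 with $\tau=O(\omega m)$ leaves $O(m\sqrt\omega)$ values of $c_j$. This proves the claim. □

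## 4 Examples with many local minimizers

### 4.1 Two clusters

We first construct a distribution for which the gradient of the smoothed functional vanishes to second order along a whole curve. After discretization, the pairs of data points within a distance of order $m^{-1/2}$ from the curve will be local minimizers.

For a probability measure $P$ with distribution function $F$, Lemma 2 suggests the functions

$$\begin{aligned}U(b,h)&=F(b+h)-F(b-h)-\tfrac12(1-e^{-2h}),\\ V(b,h)&=F(b-h)+F(b+h)-1+\int_{|a-b|<h}\tanh(a-b)\,dP(a).\end{aligned}$$

Define $h_0\approx0.722$ by $e^{-2h_0}=\sqrt5-2$, and put $M_0=(3-\sqrt5)/2\approx0.382$.

**Proposition 2.** *For every sufficiently small $\delta>0$ there are a $\frac12$-Lipschitz function $g=h_0+O(\delta)$ on $[-\delta,\delta]$ and a probability measure $P$ consisting of*

(*i*) *the density $p(b\pm g(b))=\frac12e^{-2g(b)}$ on the two intervals $I_\pm=\{b\pm g(b):|b|\le\delta\}$,*

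(*ii*) *an atom at $0$ of mass $M_0+O(\delta)$,*

(*iii*) *two atoms of masses $\frac12(1-M_0)+O(\delta)$, one placed anywhere to the left of $-1$ and one anywhere to the right of $1$,*

*such that, whenever $|b|\le\delta$ and $b\pm h\in I_\pm$,*

$$|U(b,h)|,\ |V(b,h)|\le2(h-g(b))^2. \tag{9}$$

*Proof.* Let $\mathcal G\subset C[-\delta,\delta]$ be the compact convex set of $\frac12$-Lipschitz functions $g$ with $|g(0)-h_0|\le\sqrt\delta$. For $g\in\mathcal G$ the maps $b\mapsto b\pm g(b)$ are increasing. So (*i*) defines a $1$-Lipschitz function $p$ on each of two intervals of length at most $3\delta$. Extend $p$ by zero and put

$$\mu=\int_{|a|<g(0)}p(a)\,da,\qquad r(b)=\int\bigl(\operatorname{sech}^2(a-b)-\operatorname{sech}^2g(b)\bigr)_+\,p(a)\,da.$$

Then $\mu$, $r$ and the Lipschitz constant of $r$ are $O(\delta)$.

Let $H(h,M)=(M+e^{-2h})\operatorname{sech}^2h$, so that $\partial_hH<0$ for $h,M>0$. Consider the system

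$$M+\mu=\tfrac12(1-e^{-2h}),\qquad H(h,M)=M+r(0). \tag{10}$$

For $\mu=r(0)=0$ it has the solution $(h_0,M_0)$. The Jacobian determinant there is $e^{-2h_0}\tanh^2h_0-\partial_hH>0$. By the implicit function theorem, (10) has a solution $(h,M)=(h_0,M_0)+O(\delta)$ depending continuously on $\mu$ and $r(0)$. With this $M$, define $\tilde g(b)$ near $h_0$ by

$$H(\tilde g(b),M)=M\operatorname{sech}^2b+r(b). \tag{11}$$

Then $\tilde g(0)=h$. The right-hand side of (11) has Lipschitz constant $O(\delta)$, and hence so does $\tilde g$. Thus $\tilde g\in\mathcal G$ for small $\delta$.

Uniform convergence of $g$ implies $L^1$ convergence of $p$, so the map $g\mapsto\tilde g$ is continuous. By Schauder's theorem it has a fixed point $g$. Form $P$ from the corresponding density $p$, the mass $M$ at $0$, and two outer atoms. Choose the masses of the outer atoms so that the total mass is $1$ and $V(0,g(0))=0$. These two linear equations give the values in (*iii*).

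Writing $p_\pm=p(b\pm h)$, we have

$$\partial_bU=p_+-p_-,\qquad \partial_hU=p_++p_--e^{-2h},\qquad \partial_hV=(1+\tanh h)(p_+-p_-),$$

$$\partial_bV=(1+\tanh h)(p_++p_-)-\int_{|a-b|<h}\operatorname{sech}^2(a-b)\,dP(a).$$

The first three derivatives vanish on the curve $h=g(b)$. By (10), $U(0,g(0))=0$, so $U$ vanishes on the whole curve. On the curve the last integral therefore equals

$$M\operatorname{sech}^2b+r(b)+\Bigl(\frac{1-e^{-2h}}2-M\Bigr)\operatorname{sech}^2h=\frac{1+e^{-2h}}2\operatorname{sech}^2h=(1+\tanh h)e^{-2h},$$

where we used (11). Hence $\partial_bV$ vanishes on the curve, and so does $V$. Finally, $|\partial_hU|$ and $|\partial_hV|$ are at most $4|h-g(b)|$, and integration in $h$ gives (9). □

**Theorem 3.** *Let $k=2$. There are absolute constants $\gamma>0$ and $m_0$ such that for all $\epsilon>0$, $K\ge1$ and $m\ge m_0$ some $m$-element set $\mathcal A$ has the following properties.*

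(*i*) *The functional $\Phi_\epsilon$ has at least $\gamma m^{3/2}$ strict local minimizers $\theta\in\mathcal C$ that are fixed points of the process and satisfy $\Phi(\theta)\ge K\min\Phi$.*

(*ii*) *The local minimizers of $\Phi$ in $\mathcal C$ induce at most two partitions of $\mathcal A$.*

(*iii*) *The inequalities $0\le\Phi-\Phi_\epsilon\le\Phi/K$ hold on $\mathbb R^2$.*

*Proof.* By scaling, take $\epsilon=1$. Fix a sufficiently small $\delta\le1/20$. Take $P$ from Proposition 2, with outer atoms at $-D$ and $D^2$, where $D\ge4$. Let $Q$ be its quantile function, and consider the cells $J_l=(\frac{l-1}m,\frac lm)$.

Put $a_l=Q((l-\frac12)/m)$, with at most two exceptions. If $J_l$ contains the jump of $Q$ from $I_-$ to $0$ or from $0$ to $I_+$, define $a_l$ instead by

$$\tanh a_l=m\int_{J_l}\tanh Q(u)\,du.$$

Move the points lying at the three atoms by at most $m^{-2}$ to make all points distinct.

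Consider pairs $a_i=b-h$, $a_j=b+h$ with

$$|b|\le\delta/2,\qquad |h-g(b)|\le\tfrac14m^{-1/2}. \tag{12}$$

The data in $I_\pm$ have spacing $\Theta(1/m)$. So there are $\Omega(m)$ points $a_i=\beta-g(\beta)$ with $|\beta|\le\delta/4$. For each of them, the $\Omega(\sqrt m)$ points $a_j$ within $\frac14m^{-1/2}$ of $\beta+g(\beta)$ satisfy (12). This gives $\Omega(m^{3/2})$ pairs.

For such a pair $F(a_i)=(i-\frac12)/m$ and $F(a_j)=(j-\frac12)/m$. We compare $\sum_{i<l<j}\tanh(a_l-b)$ with $m\int_{F(a_i)}^{F(a_j)}\tanh(Q(u)-b)\,du$ cell by cell.

- The cells mapped to $0$ give a total error $O(1/m)$.
- The full cells mapped into $I_\pm$ give a total error of at most $|I_-|+|I_+|\le6\delta$.
- An exceptional cell gives no error at $b=0$, and hence an error of at most $2|b|\le\delta$.
- The two half cells at the ends contribute $\mp\frac12\tanh h+O(1/m)$, and the main terms cancel.

Lemma 2, (9) and (12) now give

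$$|G_2-G_1|\le2m|U|\le\tfrac14,\qquad |G_1+G_2|\le m|V|+8\delta+O(1/m)\le\tfrac18+8\delta+O(1/m).$$

For large $m$ it follows that $|G_s|<\frac12\le w_s(c_s)$ for $s=1,2$. By Lemma 1, every pair in (12) is a strict local minimizer and a fixed point. None of these estimates depends on $D$.

The data form three groups: one near $-D$, one in $[-1,1]$ and one near $D^2$. Each has between $0.3m$ and $0.4m$ points. Any two centers are at distance at least $(D-2)/2$ from one of the groups, while the centers $0$ and $D^2$ have cost $O(Dm)$. Hence $\min\Phi=\Theta(Dm)$. The pairs in (12) have cost $\Omega(D^2m)$. Taking $D$ large in terms of $K$ proves (*i*) and, by (1), also (*iii*).

Finally, let $\theta\in\mathcal C$ be a local minimizer of $\Phi$. Its centers are distinct, since otherwise moving one of them towards another data point would decrease $\Phi$. By (3) their ranks differ by at least $m/2-1$, so they lie in different groups. In each of the three possible cases their midpoint falls into one of the two gaps between the groups. This proves (*ii*). □

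*Remark 1.* In [10, Remark 2] the parameter $\epsilon$ is chosen so that the relative deviation between $\Phi$ and $\Phi_\epsilon$ is small at the initial approximation. By Theorem 3, even a uniformly small relative deviation is compatible with the creation of order $m^{3/2}$ poor local minima.

### 4.2 An arbitrary number of clusters

**Theorem 4.** *For every fixed $k\ge2$ we have $N_+(m,k)=\Omega(m^{\lfloor3k/2\rfloor/2})$.*

*Proof.* Call a compact box in $\{c_1<\dots<c_k\}$ a *trap* for a continuous function if the minimum over the box is smaller than the minimum over its boundary. A trap contains a local minimizer. Finitely many traps remain traps under a sufficiently small uniform perturbation of the function.

For $k=2$, Theorem 3 gives $\Omega(m^{3/2})$ disjoint traps for $\Phi_\epsilon$.

For $k=3$, take the data of Example 1. For each pair $(r,s)$, take a small box around $\{c_1\}\times I\times\{c_3\}$, where $I$ is the set of medians of the second cluster. These are $\Omega(m^2)$ disjoint traps for $\Phi$. By (1) they are traps for $\Phi_\epsilon$ when $\epsilon$ is small, and we may rescale to $\epsilon=1$.

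In general, divide the centers into pairs and, if $k$ is odd, one triple. Give the groups almost equally many data points, arranged as above. A product of traps, one from each group, is a trap for the sum of the functionals of the groups. As the groups are translated apart, the difference between $\Phi_\epsilon$ and this sum tends to zero uniformly on each such product. So all the products become traps for $\Phi_\epsilon$, and by Lemma 1 their minimizers lie in $\mathcal C$. The resulting exponent is $3k/4$ for even $k$, and $3(k-3)/4+2=(3k-1)/4$ for odd $k$. □

**Corollary 1.** *We have $N_0(m,2)=\Theta(m)$ and $N_+(m,2)=\Theta(m^{3/2})$. For $k=2$ and for every fixed $k\ge4$, the ratio $N_+(m,k)/N_0(m,k)$ grows at least as a positive power of $m$.*

*Proof.* Combine Lemma 1 with Theorems 1, 2 and 4, and note that $(3k-1)/4>2k/3$ for $k>3$. □

## 5 Conclusions

For a fixed number of centers, we compared the worst-case numbers of local minimizers at data points before and after smoothing. The results are as follows:

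(*i*) for $\Phi$ the exact order is $m^{\lfloor2k/3\rfloor}$;

(*ii*) for $\Phi_\epsilon$ with two centers the exact order is $m^{3/2}$, and the same order holds for the possible terminal points of the weighted median process;

(*iii*) smoothing raises the order for $k=2$ and for every $k\ge4$.

The bounds for $\Phi_\epsilon$ are also bounds for the number of local maxima of the likelihood of an equally weighted Laplace mixture with known common scale. They concern the worst case and say nothing about typical data. For $k\ge3$ the bounds of Theorems 2 and 4 do not meet, and the exact order of $N_+(m,k)$ remains open.

## References

[1] AIM Minimum Rank – Special Graphs Work Group, *Zero forcing sets and the minimum rank of graphs*, Linear Algebra and its Applications **428**(2008), 1628–1648

[2] C. Améndola, M. Drton, B. Sturmfels, *Maximum likelihood estimates for Gaussian mixtures are transcendental*, in: Mathematical Aspects of Computer and Information Sciences, Lecture Notes in Computer Science 9582, Springer, 2016, 579–590

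[3] A. Carbery, M. Christ, J. Wright, *Multidimensional van der Corput and sublevel set estimates*, Journal of the American Mathematical Society **12**(1999), 981–1015

[4] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider, M. Song, *Fast exact k-means, k-medians and Bregman divergence clustering in 1D*, arXiv:1701.07204

[5] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, M. I. Jordan, *Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences*, Advances in Neural Information Processing Systems **29**(2016)

[6] J. Kogan, *Introduction to Clustering Large and High-Dimensional Data*, Cambridge University Press, 2007.

[7] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, T. Bendory, *The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it*, arXiv:2602.09936

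[8] W. Qian, Y. Zhang, Y. Chen, *Structures of spurious local minima in k-means*, arXiv:2002.06694

[9] K. Rose, *Deterministic annealing for clustering, compression, classification, regression, and related optimization problems*, Proceedings of the IEEE **86**(1998), 2210–2239

[10] K. Sabo, R. Scitovski, I. Vazler, *One-dimensional center-based $l_1$-clustering method*, Optimization Letters **7**(2013), 5–22

[11] M. Teboulle, *A unified continuous optimization framework for center-based clustering methods*, Journal of Machine Learning Research **8**(2007), 65–102

[12] Y. Xiong, N. P. Ju, V. Rao, *Statistical properties of nonparametric MLE under Laplace noise*, arXiv:2608.25997
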